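# Minimax Analysis of Regression on Convex Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Lafferty and Wasserman proposed averaging the labels over the $g$ convex components of a density level set, with the components found from unlabeled data. We study how much the unlabeled data contribute. We assume a fixed dimension $D$, bounded responses, a density that is bounded below on the components and zero elsewhere, and a regression function that is constant on each component. With $n$ labels and known components, the minimax risk is of order $g/n$. With labeled data alone the rates, up to logarithms, are as follows. In the plane the rate is still $g/n$. For $D\ge3$ it is $\min\{g^2/n,1\}$. If the density is also bounded above, the rate for $D=3$ is $\min\{g^2/n,(g/n)^{2/3}\}$. For bounded densities and $D\ge4$, our bounds match once $n$ exceeds an explicit power of $g$ and leave a gap below it. The main upper bound shows that telling disjoint convex sets apart is polynomially easier than estimating them.

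## 1 Introduction

Consider $n$ labeled pairs $(X_i,Y_i)$ and $N-n$ unlabeled points, with $X_i\in[0,1]^D$. Section 5.3 of Lafferty and Wasserman (2007) studies a cluster assumption whose distinctive feature is convexity. We use the following idealized form.

> **Convex Cluster Assumption (CC):** The support of $X$ is a union of disjoint convex bodies $C_1,\dots,C_g$, and $m(x)=\mathbb E(Y\mid X=x)$ is constant on each of them.

Their Theorem 6 treats the clusters as known, and gives integrated risk $O(g/n)$ under CC. They compare their bound with the usual rate $n^{-4/(4+D)}$. But a supervised method can also exploit CC. To find the largest improvement that unlabeled data can bring, we need the supervised minimax risk under the same assumption.

Our main conclusions are:

1. For $D\le2$, unlabeled data improve the minimax risk by at most a logarithmic factor. For $D\ge3$ and no upper bound on the density, knowing the clusters improves it by the factor $\min\{g,n/g\}$, up to a logarithm.

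2. If the density is bounded above and $D\ge3$, the supervised minimax risk lies, up to logarithms, between
$$\min\Big\{\frac{g^2}n,\Big(\frac gn\Big)^{2/(k+2)}\Big\}\quad\text{and}\quad\min\Big\{\frac{g^2}n,\Big(\frac gn\Big)^{2/D}\Big\},\qquad k=\Big\lfloor\frac{D-1}2\Big\rfloor. \tag{1}$$
These agree for all $2\le g\le n$ when $D=3$, and for $n\ge g^{2+2/k}$ when $D\ge4$.

3. The lower bounds persist when the clusters are separated by a small multiple of $1/n$. With that separation and a bounded density, $gn^2\log^3n$ unlabeled points suffice for the rate $g/n$, in any fixed dimension.

Rigollet (2007), Singh et al. (2008) and Azizyan et al. (2013) give rates under other cluster assumptions, which do not use convexity. Göpfert et al. (2019) discuss the senses in which unlabeled data can help. In their terminology our gains are non-uniform, since polynomial gains require $g$ to grow with $n$.

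Two lines of geometric work are closer to ours. First, a single convex body can be estimated at the minimax rate $n^{-2/(D+1)}$ (Mammen and Tsybakov, 1995), which corresponds to $(g/n)^{2/(D+1)}$ for $g$ bodies. The upper bound in (1) improves this exponent. Second, Alon and Smorodinsky (2026) bound the number of points shattered by unions of convex sets by counting separating hyperplanes. Chen et al. (2025) show that in the plane this number is at least quadratic for overlapping pieces and nearly linear for disjoint ones. Our Theorem 3 is a routine regression version of their upper bounds. Such counts take no account of volume, and to our knowledge both exponents in (1) are new.

## 2 Preliminaries

A convex body is a compact convex set with nonempty interior. We write $|A|$ for the volume of $A$ in the appropriate dimension.

Fix $0<\lambda\le1/2$ and $\Lambda_0\le\Lambda\le\infty$, where $\Lambda_0\ge2$ is a constant, depending only on $D$, that is chosen in Section 3. Let $\mathcal P(g,\gamma)$ be the class of distributions such that:

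- $Y\in[0,1]$;
- CC holds with at most $g$ clusters in $[0,1]^D$, at mutual distance at least $\gamma\ge0$;
- the density $p$ of $X$ satisfies $\lambda\le p\le\Lambda$ on $L=\bigcup_jC_j$.

All observations are independent. The minimax risk is
$$R(n,N)=\inf_{\widehat m}\sup_{\mathcal P(g,\gamma)}\mathbb E\|\widehat m-m\|^2,\qquad\|f\|^2=\int f^2p. \tag{2}$$
Thus $R(n,n)$ is the supervised risk. We write $R(n,\infty)$ when the estimator is given $p$, and hence the clusters. Throughout, $2\le g\le n$. Constants in $\lesssim$ and $\asymp$ depend only on $D,\lambda,\Lambda$, and $c_0>0$ is a small constant depending only on $D$.

We use four known results.

**(F1) Planar covering** (Edelsbrunner et al., 1990). Any $r$ disjoint convex bodies in the plane are contained in $r$ respective polyhedra with disjoint interiors, defined by at most $6r$ halfplanes in total.

**(F2) Small caps** (Bárány and Larman, 1988; Bárány, 2008). Let $K\subset\mathbb R^d$ be a convex body, $d\ge2$. A cap is the intersection of $K$ with a closed halfspace. The union of all caps of volume at most $w$ has volume $O_d(|K|^{(d-1)/(d+1)}w^{2/(d+1)})$.

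**(F3) Nets** (Blumer et al., 1989). Suppose that a class of sets has at most $s$ traces on any $2t$ points, and that $t\epsilon\ge8$. With probability at least $1-2s\,2^{-t\epsilon/2}$, a sample of size $t$ meets every set in the class that has probability at least $\epsilon$.

**(F4) Isoperimetry** (Lovász and Simonovits, 1993). If a convex body of diameter $\xi$ is partitioned into measurable sets $K_1,K_2,K_3$ with $\operatorname{dist}(K_1,K_2)\ge\gamma$, then $|K_3|\ge(2\gamma/\xi)\min\{|K_1|,|K_2|\}$.

We first record that averaging is optimal when the clusters are known.

**Theorem 1.** *If $\gamma\le c_0/n$, then $R(n,\infty)\asymp g/n$.*

*Proof.* Take any fixed partition into $G$ cells, with probabilities $\pi_j$ and label counts $n_j$. Average the labels in each cell, predicting $0$ in empty cells. The risk exceeds the best piecewise constant approximation error by at most
$$\sum_j\pi_j\,\mathbb E\frac2{n_j+1}\le\frac{2G}{n+1}. \tag{3}$$
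This gives the upper bound.

For the lower bound, let $p$ be uniform on $g$ parallel slabs of the cube, with gaps $1/(8n)$. One slab has width $1/2$ and the others have width $1/(8n)$. On each slab let $Y$ equal an independent fair bit. A thin slab has probability between $1/(8n)$ and $1/(4n)$, so it receives no label with probability at least $3/4$. The Bayes risk is therefore $\gtrsim(g-1)/n$. $\square$

## 3 Lower Bounds for Supervised Methods

From dimension three on, many convex clusters can nearly touch many others, and the contacts can be moved independently. We arrange the clusters on the two sides of a saddle, as Chazelle (1984) did to bound the size of convex decompositions.

**Theorem 2.** *Let $D\ge3$, $k=\lfloor(D-1)/2\rfloor$ and $\gamma\le c_0/n$. Then*
$$R(n,n)\gtrsim\min\Big\{\frac{g^2}n,\Big(\frac gn\Big)^{2/(k+2)}\Big\}. \tag{4}$$
*If $\Lambda=\infty$, then $R(n,n)\gtrsim\min\{g^2/n,1\}$. Both bounds hold even for noiseless labels.*

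*Proof.* Constants in this proof depend only on $D$. Use coordinates $(x,y,z)\in[0,1]^k\times[0,1]^k\times\mathbb R$. If $D$ is even, take the product of every set with $[0,1]$.

Let $q\ge1$ be an integer and $0<t\le1/(4q^2)$. Let $a,b$ range over the centers of the $q^k$ grid cells of side $1/q$ in $[0,1]^k$. Let $I_a$ be the closed cube of side $1/(2q)$ centered at $a$. The function
$$h_{ab}(x,y)=|x|^2-|y|^2-|x-a|^2+|y-b|^2$$
is affine and bounded in absolute value by $2k$. For bits $\theta_{ab}\in\{0,1\}$, define
$$A_b=\Big\{y\in I_b,\ \ \max_a(h_{ab}+2t\theta_{ab})+t\le z\le2k+2\Big\},$$
$$B_a=\Big\{x\in I_a,\ \ -2k-2\le z\le\min_b(h_{ab}+2t\theta_{ab})\Big\}.$$
These are $2q^k$ convex bodies, of total volume at least $2^{-k}$. Two bodies with the same letter are at distance at least $1/(2q)$. The bodies $A_b$ and $B_a$ are separated by a slab of vertical thickness $t$ and bounded slope.

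If $x\in I_a$ and $a'\ne a$, then
$$h_{ab}-h_{a'b}=|x-a'|^2-|x-a|^2\ge\frac1{2q^2}\ge2t.$$
Likewise $h_{ab'}-h_{ab}\ge2t$ if $y\in I_b$ and $b'\ne b$. Over $I_a\times I_b$, the maximum defining $A_b$ and the minimum defining $B_a$ are therefore both attained at $(a,b)$. It follows that
$$G_{ab}=\{x\in I_a,\ y\in I_b,\ t\le z-h_{ab}\le2t\}$$
lies in $A_b$ if $\theta_{ab}=0$ and in $B_a$ if $\theta_{ab}=1$.

Flipping $\theta_{ab}$ changes only $A_b$ and $B_a$. The floor of $A_b$ moves by at most $2t$, and only where
$$|x-a|^2\le\min_{a'}|x-a'|^2+2t\le\frac{k+2}{4q^2}.$$
The same holds for the roof of $B_a$, with $y$ and $b$ in place of $x$ and $a$. So each of the two bodies changes on a set of volume $O(tq^{-2k})$.

Now stack $r$ copies in the $z$ direction, with unit gaps and separate bits, and compress the $z$ range to $[0,1]$. There are $2rq^k$ clusters, at mutual distance $\gtrsim t/r$, and $K=rq^{2k}$ bits. The union $L_\theta$ of the clusters has volume $\asymp1$. The union $G$ of the $K$ sets $G_{ab}$ does not depend on $\theta$ and has volume $\asymp t$. One flip changes the clusters on a set of volume $O(t/K)$.

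Suppose that $2rq^k\le g$ and $K\le n$. For a constant $\eta\le1/4$, put
$$\rho=\frac{\eta K}n,\qquad t=\eta\min\Big\{\frac1{q^2},\frac Kn\Big\},\qquad p_\theta=(1-\rho)\frac{1_{L_\theta}}{|L_\theta|}+\rho\frac{1_G}{|G|}.$$
On $L_\theta$ we have $1/2\le p_\theta\lesssim1+\rho/t$. Set $Y=1$ on the bodies $A_b$ and $Y=0$ on the bodies $B_a$.

One flip changes the law of $(X,Y)$ by $O((t+\rho)/K)=O(\eta/n)$ in total variation. Fix $\eta$ so that the law of the whole sample changes by at most $1/2$. Each $G_{ab}$ carries mass $\rho/K$ from the second term of $p_\theta$, and $m=1-\theta_{ab}$ on it. Assouad's lemma now shows that every estimator has maximum risk $\gtrsim\rho\asymp K/n$ over this family.

To obtain (4), take
$$q=\Big\lfloor\min\big\{(g/2)^{1/k},(n/g)^{1/(k+2)}\big\}\Big\rfloor,\qquad r=\Big\lfloor\frac g{2q^k}\Big\rfloor.$$
Then $K\asymp gq^k$, so $K/n$ has the order in (4). Also $K\le gq^k\le n/q^2$, so $t=\rho$. Hence $p_\theta$ is bounded by a constant, and we take $\Lambda_0$ at least that large. Finally, $t/r=\eta q^{2k}/n\ge\eta/n$, which gives the separation.

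If $\Lambda=\infty$, take $r=1$ and $q=\lfloor\min\{g/2,\sqrt n\}^{1/k}\rfloor$. Then $K\asymp\min\{g^2,n\}$ and $q^2\le K\le n$, so again $t\ge\eta/n$. $\square$

## 4 Upper Bounds for Supervised Methods

The results of this section need no separation, so we take $\gamma=0$.

### 4.1 Counting Hyperplanes

**Theorem 3.** *For every $D$ and every $\Lambda\le\infty$, $R(n,n)\lesssim g^2\log n/n$. If $D\le2$, then $R(n,n)\lesssim g\log n/n$.*

*Proof.* The clusters lie in polyhedra with disjoint interiors, defined by $K$ halfspaces in total. Pairwise separation allows $K=g^2$. When $D\le2$ we may take $K=6g$, by (F1) in the plane and trivially on the line.

Consider all lists of at most $g$ polyhedra that use at most $K$ halfspaces, together with values $\mu_j\in\{0,1/n,\dots,1\}$. Each list defines a function, whose value at $x$ is that of the first polyhedron containing $x$, or $0$ if there is none. This class has $s\le n^{O(K)}$ restrictions to any $n$ points. By Theorem 11.4 of Györfi et al. (2002), least squares over the class has risk at most $2\inf_f\|f-m\|^2+O((1+\log s)/n)$. The infimum is at most $n^{-2}$. $\square$

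Theorems 1–3 determine the rate up to a logarithm when $D\le2$ or $\Lambda=\infty$. A bounded density allows a different estimator.

**Theorem 4.** *If $D\ge3$ and $\Lambda<\infty$, then*
$$R(n,n)\lesssim\Big(\frac gn\Big)^{2/D}(\log n)^{1+2/D}. \tag{5}$$

The proof occupies the rest of this section. At first we pretend that the cluster of each training point is observed, and enclose each cluster in a slightly larger body. We then resolve the overlaps between these bodies one plane at a time, using (F1). The last step removes the pretense.

### 4.2 Enclosing a Cluster

Call a finite subset of a convex body $C$ a *$v$-net* if it meets every open halfspace $H$ with $|C\cap H|\ge v$. Let $S$ be its convex hull, and put $w=2^Dv$. If $|S|\ge w$, define for each linear functional $\psi$
$$M(\psi)=\max_S\psi,\qquad\tau(\psi)=\max\{\tau:|S\cap\{\psi\ge\tau\}|\ge w\},$$
and set
$$U=\{x:\psi(x)\le2M(\psi)-\tau(\psi)\text{ for all }\psi\}. \tag{6}$$
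This convex body depends only on $S$ and $v$. It is similar in spirit to the illumination body of Werner (1994).

**Lemma 1.** *If $|S|<w$, then $|C|<(4D)^Dv$. Otherwise $C\subset U$, $|U|\le8^D|C|$, and $|U\cap H|\le32^Dv$ for every closed halfspace $H$ that misses the interior of $C$.*

*Proof.* Suppose that $|C|\ge(4D)^Dv$. By John's theorem, $C$ contains an ellipsoid $E$ with $|E|\ge4^Dv$, which we center at $0$. An open halfspace containing a point $x\in E/2$ contains at least half of $x+E/2\subset C$, so it meets the net. Hence $E/2\subset S$ and $|S|\ge w$. This proves the first claim.

Now let $|S|\ge w$. Suppose that $x\in C$ violates (6) for some $\psi$. The midpoints between $x$ and the points of $S\cap\{\psi\ge\tau(\psi)\}$ form a subset of $C\cap\{\psi>M(\psi)\}$ of volume $v$. This contradicts the net property, so $C\subset U$.

Since $\tau(\psi)\ge\min_S\psi$, we have $U\subset2S-S$, which lies in a translate of $2(S-S)$. The inequality $|S-S|\le4^D|S|$ of Rogers and Shephard (1957) gives $|U|\le8^D|C|$.

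For the last claim, it suffices to take $H=\{\ell\ge M(\ell)\}$ with $\ell$ linear and nonzero. Translate so that $\ell$ attains its maximum over $S$ at $0$, and scale $\ell$ so that $\tau(\ell)=-1$. The cap $T=S\cap\{\ell\ge-1\}$ contains $0$ and has volume $w$.

Let $\phi$ be any linear functional with $|\phi|\le1$ on $T$. Then $-2\le\ell+\phi\le1$ on $T$. If $y\in S\setminus T$, then $y/|\ell(y)|\in T$, so $(\ell+\phi)(y)\le0$. Therefore $M(\ell+\phi)\le1$ and $\tau(\ell+\phi)\ge-2$. By (6), $\phi\le4$ on $U\cap H$. Since $\phi$ was arbitrary,
$$U\cap H\subset4\operatorname{conv}(T\cup-T)\subset4(T-T).$$
The last set has volume at most $16^Dw$. $\square$

### 4.3 Resolving Overlaps in Planar Slices

Write points of $\mathbb R^D$ as $(z,y)\in\mathbb R^{D-2}\times\mathbb R^2$, and let $A_z=\{y:(z,y)\in A\}$. By (F2), the caps of volume $W$ in a body of unit volume cover a total volume $O(W^{2/(D+1)})$. The next lemma improves the exponent to $2/D$ when only one cap may be used in each slice. The cap may change from slice to slice.

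**Lemma 2.** *Let $D\ge3$. For each convex body $U\subset\mathbb R^D$ and each $W>0$, there is a measurable function $a\ge0$ such that*
$$\int a(z)\,dz\lesssim|U|^{1-2/D}W^{2/D}$$
*and $|(U\cap H)_z|\le a(z)$ for all $z$ and all closed halfspaces $H$ with $|U\cap H|\le W$.*

*Proof.* For a bounded convex set $K\subset\mathbb R^D$, put
$$\widetilde K=\{(z,s):K_z\ne\emptyset,\ 0\le s\le|K_z|^{1/2}\}\subset\mathbb R^{D-1}.$$
This set is convex by the Brunn–Minkowski inequality. The measure $d\nu=2s\,ds\,dz$ satisfies $\nu(\widetilde K)=|K|$.

Let $\Omega$ be the union of the caps of $\widetilde U$ with $\nu$-measure at most $W$. This is a closed set. Define
$$a(z)=\int2s\,1_\Omega(z,s)\,ds.$$
Suppose that $|U\cap H|\le W$, and let $K=U\setminus H$. Then $\nu(\widetilde U\setminus\widetilde K)\le W$. Each point of $\widetilde U\setminus\widetilde K$ lies in a closed halfspace whose interior misses $\widetilde K$, and so it belongs to $\Omega$. Integrating over $s$ gives $|(U\cap H)_z|=|U_z|-|K_z|\le a(z)$.

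It remains to bound $\int a=\nu(\Omega)$. In $\mathbb R^{D-1}$, the centroid of a convex body is at least a fraction $1/D$ of the width away from each supporting hyperplane. So a convex subset $T$ of $\widetilde U$ that reaches height $s$ satisfies
$$\nu(T)\ge\frac{2s}D|T|. \tag{7}$$
Let $s_*$ be the maximum height in $\widetilde U$. By (7), a point of $\Omega$ with $2^{-l-1}s_*<s\le2^{-l}s_*$ lies in a cap of volume at most $D2^lW/s_*$. Applying (F2) with $d=D-1$,
$$\nu(\Omega)\lesssim\sum_{l\ge0}2^{-l}s_*\,|\widetilde U|^{1-2/D}\Big(\frac{2^lW}{s_*}\Big)^{2/D}\lesssim\big(s_*|\widetilde U|\big)^{1-2/D}W^{2/D}.$$
The sum converges because $D\ge3$. Finally, (7) gives $s_*|\widetilde U|\lesssim|U|$. $\square$

**Lemma 3.** *Let $C_j\subset U_j$ be finitely many convex bodies in $\mathbb R^D$, $D\ge3$, with the $C_j$ disjoint. Suppose that $|U_j\cap H|\le W$ whenever the closed halfspace $H$ misses the interior of $C_j$. Let $a_j$ be the function given by Lemma 2 for $U_j$ and $W$. Assign $(z,y)$ to an index that minimizes $a_j(z)$ among those with $(z,y)\in U_j$. Then the wrongly assigned part of $\bigcup_jC_j$ has volume at most $24\sum_j\int a_j$.*

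*Proof.* For almost every $z$, each slice $(C_j)_z$ is empty or is a planar convex body. Fix such a $z$. For $l\in\mathbb Z$, let $J_l=\{j:a_j(z)\ge2^l\}$. Apply (F1) to the nonempty slices with $j\in J_l$. This gives polyhedra $Q_j$, each defined by some number $d_j$ of halfplanes. Put $d_j=1$ for the empty slices. Then $\sum_{j\in J_l}d_j\le6|J_l|$.

Suppose that $2^l\le a_i(z)<2^{l+1}$. We claim that the area wrongly assigned to $i$ is at most $d_ia_i(z)$.

If $(C_i)_z$ is empty, the whole plane lies in a closed halfspace missing $C_i$, so $|(U_i)_z|\le a_i(z)$. Otherwise, consider a point of $(C_j)_z$, $j\ne i$, that is assigned to $i$. Then $a_j(z)\ge a_i(z)$, so $j\in J_l$, and the point is not in the interior of $Q_i$. All such points are covered by $d_i$ closed halfplanes that miss the interior of $C_i$. By the separation theorem, each halfplane lies in a closed halfspace of $\mathbb R^D$ that misses the interior of $C_i$. It therefore cuts area at most $a_i(z)$ from $(U_i)_z$. This proves the claim.

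If $a_i(z)=0$, the same argument with all indices in place of $J_l$ gives area zero. The wrongly assigned area in the slice is thus at most
$$\sum_l6|J_l|\,2^{l+1}=12\sum_j\ \sum_{l:\,2^l\le a_j(z)}2^l\le24\sum_ja_j(z).$$
Now integrate over $z$. $\square$

The assignment in Lemma 3 uses only $W$ and the bodies $U_j$. The clusters and the polyhedra $Q_j$ appear only in its analysis.

### 4.4 From Cluster Indices to Noisy Labels

Let $Z_t$ be the index of the cluster containing $X_t$. A *rule* takes any finite list of (point, index) pairs and a new point, and returns an index in $\{1,\dots,g\}$. The next lemma uses experts that guess where a rule errs, an idea of Ben-David et al. (2009).

**Lemma 4.** *Suppose that a rule predicts each $Z_t$, $t\le n$, from $X_t$ and the pairs $(X_i,Z_i)_{i<t}$, with at most $M$ mistakes in expectation. Then an estimator built only from the rule and $(X_i,Y_i)_{i\le n}$ has risk $\lesssim(M+g)\log n/n$.*

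*Proof.* An expert is a pair $\omega\in\{0,\dots,g\}^n$, $\mu\in\{0,1/n,\dots,1\}^g$. At step $t$ it guesses the index $\omega_t$ if $\omega_t\ne0$. Otherwise it applies the rule, with its own earlier guesses as the indices. If its guess is $j$, it predicts $\mu_j$.

Define a prior $\Pi$ under which $\mu$ is uniform and the $\omega_t$ are independent, each taking every nonzero value with probability $1/(ng)$. Let $\widehat m_t$ be the average of the experts' prediction functions at step $t$, with weights proportional to $\Pi$ times $\exp(-\frac12\times\text{past squared loss})$. This function depends only on the first $t-1$ labeled pairs.

For $y\in[0,1]$, the function $s\mapsto e^{-(s-y)^2/2}$ is concave on $[0,1]$. Jensen's inequality and telescoping of the total weight (Cesa-Bianchi and Lugosi, 2006, Section 3.3) give, for every sample and every expert,
$$\sum_{t=1}^n(\widehat m_t(X_t)-Y_t)^2\le\text{loss}(\omega,\mu)+2\log\frac1{\Pi(\omega,\mu)}. \tag{8}$$

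Choose $\omega_t=Z_t$ at the steps where the rule, given the true indices, makes a mistake. Choose $\omega_t=0$ elsewhere. By induction this expert guesses every $Z_t$ correctly. Its loss is therefore that of the fixed function $f$ equal to $\mu_j$ on $C_j$. Take expectations in (8) and subtract $n\mathbb E(m(X)-Y)^2$ to get
$$\sum_{t=1}^n\mathbb E\|\widehat m_t-m\|^2\le n\|f-m\|^2+2\{\log4+M\log(ng)+g\log(n+1)\}.$$
We can choose $\mu$ so that $\|f-m\|\le1/n$. By convexity, $\widehat m=n^{-1}\sum_t\widehat m_t$ has the stated risk. $\square$

*Proof of Theorem 4.* We define a rule on lists of length $t$, $1\le t<n$. Put $v=A\log n/(\lambda t)$, where $A$ is a large constant. Form the convex hull of the points with each index, and discard the hulls of volume less than $2^Dv$. Enlarge the others by (6), and classify by Lemma 3 with $W=32^Dv$. Return index $1$ if the point lies in no $U_j$, or if the list is empty.

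The sets $C_j\cap H$, with $H$ an open halfspace, have at most $g(2n+1)^{D+1}$ traces on $2t$ points. By (F3), with probability at least $1-1/n$ the sample contains a $v$-net of every cluster.

On this event, Lemma 1 shows that the discarded clusters have total volume $O(gv)$ and that $\sum_j|U_j|\le8^D$. By Lemmas 2 and 3 and Hölder's inequality, the wrongly assigned volume in the other clusters is
$$\lesssim\sum_j|U_j|^{1-2/D}v^{2/D}\lesssim(gv)^{2/D}.$$
Since $p\le\Lambda$, the probability of a mistake at step $t+1$ is
$$\lesssim\min\big\{1,\ n^{-1}+gv+(gv)^{2/D}\big\}\lesssim\Big(\frac{g\log n}t\Big)^{2/D}.$$
Summing over $t$ gives $M\lesssim n(g\log n/n)^{2/D}$. Lemma 4 now yields (5). $\square$

Theorems 2–4 together prove (1). In particular, for $D=3$ and a bounded density, knowing the clusters reduces the minimax risk by the factor $\min\{g,(n/g)^{1/3}\}$, up to logarithms. This factor peaks at $n^{1/4}$, when $g\asymp n^{1/4}$.

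Both upper bounds compare the estimator with a function that is constant on the clusters, so they also apply when $m$ varies slowly. If $m$ is $\delta_j$-Lipschitz on a cluster of diameter $\xi_j$ and probability $\pi_j$, the bounds increase by $O(\sum_j\pi_j\delta_j^2\xi_j^2)$. This is the integrated bias term in Theorem 6 of Lafferty and Wasserman.

## 5 Attaining the Improvement With Finite Unlabeled Data

The risk $R(n,\infty)$ presumes that the density is known. We now show that a polynomial number of unlabeled points gives the same rate, on a class where Theorem 2 still applies.

Call polyhedra $Q=(Q_1,\dots,Q_g)$ *admissible* if each is an intersection of at most $g$ closed halfspaces, they are at mutual distance at least $\gamma$, and they cover the $u=N-n$ unlabeled points. Empty polyhedra are allowed. Let $f_Q=j$ on $Q_j$ and $f_Q=0$ elsewhere. Choose an admissible $Q$ that maximizes the empirical entropy of $f_Q$ on the unlabeled points. Then average the labels over each of its $g+1$ cells.

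**Theorem 5.** *If $\Lambda<\infty$, $0<\gamma\le1$ and $u\ge g$, then*
$$R(n,n+u)\lesssim\frac gn+\frac{g^2\log^2u}{\gamma u}+\frac{g\log^{3/2}u}{\sqrt u}. \tag{9}$$
*In particular, if $\gamma=c_0/n$ and $u\ge gn^2\log^3n$, then $R(n,n+u)\asymp g/n$.*

*Proof.* Let $Z$ be the cluster index of a new point $X$, and write $f_Q$ for $f_Q(X)$. Separating each pair of clusters by a slab of width $\gamma$ gives an admissible $Q^*$ with $f_{Q^*}=Z$.

The maps $f_Q$ have $u^{O(g^2)}$ restrictions to $2u$ points. Put $\epsilon=Ag^2\log u/u$, with $A$ a large constant. By (F3) and the Vapnik–Chervonenkis inequality, with probability at least $1-1/u$ every admissible $Q$ has two properties:

- $\mathbb P(f_Q=0)\le\epsilon$;
- the empirical and true laws of $f_Q$ are within $\sqrt\epsilon$ in total variation.

We work on this event. Its complement adds at most $1/u$ to the risk.

Fix an admissible $Q$. Among the pieces $C_j\cap Q_i$ of $C_j$, let $i=\sigma(j)$ give the largest volume, and let $b_j$ be the total volume of the other pieces. Place the pieces one at a time in the lighter of two groups. The group volumes then differ by at most the volume of the largest piece, so each is at least $b_j/2$. By (F4), $b_j\le(\sqrt D/\gamma)|C_j\cap\{f_Q=0\}|$. Summing over $j$ and using the density bounds,
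$$\mathbb P(f_Q\ne\sigma(Z))\lesssim\epsilon/\gamma. \tag{10}$$

Write $\mathsf H$ for entropy. Suppose that two variables in $\{0,\dots,g\}$ differ with probability at most $\delta$, where $\delta\ge1/u$. By Fano's inequality, each has conditional entropy $O(\delta\log u)$ given the other. Hence (10) gives $\mathsf H(f_Q\mid Z)\lesssim(\epsilon/\gamma)\log u$. Applied to an optimal coupling, the same fact shows that the empirical and true entropies of $f_Q$ differ by $O(\sqrt\epsilon\log u)$.

The selected $Q$ has empirical entropy at least that of $Q^*$. Therefore
$$\mathsf H(Z\mid f_Q)=\mathsf H(Z)-\mathsf H(f_Q)+\mathsf H(f_Q\mid Z)\lesssim\Big(\sqrt\epsilon+\frac\epsilon\gamma\Big)\log u.$$
Any probability vector $\pi$ satisfies $1-\max_j\pi_j\le\mathsf H(\pi)$. So some function of $f_Q$ equals $Z$ except with probability at most $\mathsf H(Z\mid f_Q)$. This bounds the squared error of the best approximation to $m$ on the selected partition. The partition is independent of the labeled data, so (3) gives (9). The last assertion follows from (9) and Theorem 1. $\square$

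## 6 Conclusion

Under CC, averaging over known level sets is minimax optimal in rate. However, for a fixed number of clusters, or in the plane, labeled data alone give the same rate up to a logarithm. A polynomial improvement from unlabeled data requires many clusters and at least three dimensions.

We have determined the size of that improvement, up to logarithms, except for bounded densities with $D\ge4$ and $n<g^{2+2/k}$. In that range the two sides of (1) can differ, and we do not know whether either is sharp. We have also not shown that the unlabeled sample size in Theorem 5 is the smallest possible, or that our estimators can be computed efficiently.
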